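# A Subpolynomial Evaluation Bound for Convex Nonlinear Systems of Fixed Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** An algorithm is given for minimising, over a box, a sum of $n$ bounded continuous convex functions, the $i$th of which involves only the unknowns $x_j$ with $|j-i|\le w$. For fixed $w$ it attains accuracy $\varepsilon$ after $n^{o(1)}\log(2/\varepsilon)$ evaluations of the vector of the $n$ terms, made in $O(\log(2n/\varepsilon))$ batches. Neither smoothness nor a good initial estimate is needed. A similar bound, logarithmic in the condition number, follows for banded convex equations whose Jacobian at the root has a nonnegative inverse. Only evaluations are counted, arithmetic is exact, and the constants are very large.

## 1. Introduction

Broyden [5] analysed the sparse secant method of Schubert [16] and tested it on band systems of up to 600 equations. The number of iterations hardly depended on the number of equations, but it rose as the nonlinearity was strengthened. His theory is local, as is the later proof of superlinear convergence by Marwil [12]. Near a regular root the independence of size is natural, since a band Jacobian can be estimated from a number of evaluations that depends only on the bandwidth [6]. The harder question is whether size remains harmless when there is no good initial estimate and no limit on the nonlinearity.

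We show that for convex problems of fixed bandwidth it does, up to a factor that grows more slowly than every power of $n$. The result is proved for sums of convex elements, the partially separable functions of Griewank and Toint [10]. It is then applied to convex equations with an inverse-positive Jacobian, a class familiar from the monotone convergence theory of Newton's method [15].

The earlier bounds known to us each contain a power of the size, the condition number or the accuracy. Accelerated gradient methods [13] need smoothness, and their cost grows as the square root of the condition number. Cutting-plane methods [18] take about $n$ evaluations of the gradient. Path-following with a barrier for each element [14] takes about $n^{1/2}$ steps, each of which consults every element. Tabulating the elements takes a power of $n/\varepsilon$ evaluations.

The closest work is that of Dong, Jiang, Lee, Padmanabhan and Ye [8]. For elements of bounded size they need only about $n$ subgradients of single elements in total, apart from logarithms. These are requested one after another, however, so their analysis does not reduce the number of evaluations of the whole vector. The fast algorithms in [9] concern explicitly given linear programs of small treewidth, and those in [11] concern separable objectives. For fixed bandwidth, and apart from logarithms, we replace the bound $n^{1/2}$ by $n^{o(1)}$, using function values alone.

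Our algorithm is an inner linearisation in the trad of Dantzig and Wolfe [7]. What is new is a covering theorem, which says that $n^{o(1)}$ regions for each element account for all nearly optimal solutions of the current model. Its proof borrows three tools: bases of maximal volume (the barycentric spanners of [3]), a theorem on signs of inner products [1], and entropy decrement arguments of the kind used by Tao [17] and Austin [2]. Our use of total correlation is suggested by [2].

Section 2 describes the algorithm and Section 3 proves its convergence. Section 4 proves the covering theorem. The scope and limitations of the results are considered in Section 5.

## 2. The New Algorithm

Let $X=[-1,1]^n$, and let $x^{(i)}$ consist of those $x_j$ with $|j-i|\le w$. We seek the least value $\Phi^*$ on $X$ of

$$\Phi(x)=\sum_{i=1}^n\phi_i(x^{(i)}),\tag{2.1}$$

where each element $\phi_i$ is convex and continuous, with values in $[0,1]$. Any box and any known bounds can be scaled to this form.

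An *evaluation* at $x\in X$ returns the $n$ numbers $\phi_i(x^{(i)})$. Elements whose indices are congruent modulo $2w+1$ share no unknown. Hence, as in [6], $2w+1$ evaluations suffice for a *sweep*, in which every element is computed at a point of its own.

Our knowledge of $\phi_i$ is held in the convex cone $C_i$ generated by $(0,0,1)$ and the vectors $(1,\xi,\phi_i(\xi))$, where $\xi$ runs through the points at which $\phi_i$ has been computed. This cone is polyhedral and pointed, and has dimension at most $d=2w+3$. We write $\zeta\le\zeta'$ for $\zeta'-\zeta\in C_i$, and $C_i^*$ for the dual cone.

For $z=(x,t)\in\mathbb R^n\times\mathbb R^n$ put
$$z_i=(1,x^{(i)},t_i),\qquad \sigma(z)=\sum_i t_i.$$
Call $z$ *admissible* if $z_i\in C_i$ for every $i$. By convexity, an admissible $z$ has $x\in X$ and $\Phi(x)\le\sigma(z)$. Let $\hat\Phi$ be the least value of $\sigma$ over admissible points.

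Given $G>0$, let $Z$ be the compact set of admissible $z$ with $\sigma(z)\le\hat\Phi+G$. Let $Y$ be the set of $y=(y_1,\dots,y_n)$, $y_i\in C_i^*$, such that for some $\gamma\ge0$

$$\sum_i\langle y_i,z_i\rangle+\gamma\,(\hat\Phi+G-\sigma(z))=1\qquad\text{for all }z\in\mathbb R^{2n}.\tag{2.2}$$

By linear programming duality $Y$ contains a point with $\gamma=1/G$. On $\Omega=Z\times Y$ define

$$Q_i\big((z,y),(z',y')\big)=\langle y_i',z_i\rangle.\tag{2.3}$$

These functions are nonnegative and their sum is at most one.

In general, a *kernel* on a set $\Omega$ is a real function on $\Omega\times\Omega$. It has *rank* at most $r$ if it can be written $\langle z(a),y(b)\rangle$ with $z(a),y(b)\in\mathbb R^r$. Given nonnegative kernels $Q_i$, let $\operatorname{diam}_iA$ be the supremum of $Q_i$ on $A\times A$. A *cover of order* $K$, where $K$ is an integer, assigns to each $i$ a family $\mathcal N_i$ of at most $K$ nonempty sets, with union $\Omega$, such that

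$$\sum_i\min\{\operatorname{diam}_iA:\ a\in A\in\mathcal N_i\}\le K\qquad\text{for every }a\in\Omega.\tag{2.4}$$

The kernels (2.3) always have the trivial cover $\mathcal N_i=\{\Omega\}$, of order $n$.

The algorithm is as follows.

1. Compute each element at the vertices of its cube, and set $G=2n$.

2. Find an admissible $(\hat x,\hat t)$ of value $\hat\Phi$. If $G\le\varepsilon$, return $\hat x$.

3. Choose a cover of least order $K$ for the kernels (2.3), and put $\rho=1/(8dK)$.

4. For each $i$ and each $A\in\mathcal N_i$, consider the vectors $z_i$ with $(z,y)\in A$. Choose among them a basis of their span whose volume is at least half the supremum of such volumes. Let $c$ be the sum of this basis.

5. For each such $c$, put $E_c=\{\zeta:-c\le\zeta\le c\}$. Cover $8E_c$ by at most $(1+32/\rho)^d$ sets $\zeta_j+\frac12\rho E_c$. Whenever $\zeta_j+\frac12\rho c$ is a positive multiple of a vector $(1,\xi,t)$ with $\xi$ in the cube, compute $\phi_i(\xi)$.

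6. Add the new values to the cones, halve $G$, and return to step 2.

Step 5 is possible by the usual volume argument, since $E_c$ is compact, convex and symmetric. All the points of one cycle are fixed before any value is seen, so they form a single batch. A cycle takes at most

$$(2w+1)K(1+256dK)^d\tag{2.5}$$

evaluations.

Informally, $Z$ contains the nearly optimal solutions of the model, and $Y$ contains the ways of pricing errors in it. The cover selects a few regions of each element, and each region is sampled on a grid suited to its shape. Inequality (2.4) ensures that the remaining errors are small under every pricing.

## 3. A Global Convergence Proof

We use here one fact from Section 4, namely Theorem 3. Logarithms are to base two throughout.

**THEOREM 1.** *Let $\Phi$ have the form (2.1), with convex continuous elements taking values in $[0,1]$, and let $0<\varepsilon\le1$. The algorithm returns $\hat x\in X$ with $\Phi(\hat x)\le\Phi^*+\varepsilon$ after at most $1+\lceil\log(2n/\varepsilon)\rceil$ batches. For every $\delta>0$, it makes at most*
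$$C(w,\delta)\,n^{\delta}\log(2n/\varepsilon)$$
*evaluations.*

*Proof.* We first bound the work. Let $I$ be a set of consecutive indices and let $y\in Y$. Consider $\sum_{i\in I}\langle y_i,z_i\rangle$ as an affine function of $z$. By Eq. (2.2), every $t_i$ with $i\in I$ has the same coefficient $\gamma$. Also $x_j$ has coefficient zero unless it occurs both in an element of $I$ and in an element outside $I$, and there are at most $4w$ such unknowns. Hence $\sum_{i\in I}Q_i$ has rank at most $4w+2$.

Theorem 3 now gives $K\le Cn^{\delta/(d+1)}$, with $C$ depending only on $w$ and $\delta$. The bound on evaluations follows from (2.5).

For the accuracy, let $x^*$ minimise $\Phi$, and put $t_i^*=\phi_i(x^{*(i)})$ and $z^*=(x^*,t^*)$. We show that whenever step 2 is reached,

$$z^*=2z^+-z^-\qquad\text{for some }z^+,z^-\in Z.\tag{3.1}$$

This suffices, since it implies

$$\Phi^*=\sigma(z^*)\ge2\hat\Phi-(\hat\Phi+G)=\hat\Phi-G.\tag{3.2}$$

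Initially every $(x,t)$ with $x\in X$ and all $t_i\ge1$ is admissible. Thus (3.1) holds with $x^\pm=x^*$, $t_i^-=2$ and $t_i^+=1+t_i^*/2$.

Assume (3.1) at the start of a cycle, and let $C_i'$ denote the cones at its end. Call a vector $c$ of step 4 *relevant* if $z_i^*\in8E_c$. We claim that

$$z_i^*+\rho c\in C_i'\qquad\text{for every relevant }c.\tag{3.3}$$

Choose $j$ with $z_i^*-\zeta_j\in\frac12\rho E_c$, and put $\zeta=\zeta_j+\frac12\rho c$. Then
$$z_i^*\le\zeta\le z_i^*+\rho c.$$
By the first inequality and the convexity of $\phi_i$, the vector $\zeta$ is a positive multiple of some $(1,\xi,t)$ with $\xi$ in the cube and $t\ge\phi_i(\xi)$. So $\phi_i(\xi)$ was computed in step 5, and $\zeta\in C_i'$. The second inequality gives (3.3).

Next put $\bar z=(z^++z^-)/2$ and take any $y\in Y$. Suppose that $(\bar z,y)\in A\in\mathcal N_i$, and let $c$ be the vector chosen for $A$. By Cramer's rule, the coefficients of $\bar z_i$ in the basis of step 4 have modulus at most 2. Hence
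$$0\le z_i^\pm\le2\bar z_i\le4c,$$
and $c$ is relevant. Moreover $\langle y_i,c\rangle\le d\operatorname{diam}_iA$.

Let $P_i\subset C_i$ be the convex hull of the vectors $\rho c$ with $c$ relevant. It follows from (2.4) that

$$\sum_i\min_{g\in P_i}\langle y_i,g\rangle\le\rho dK=\tfrac18\qquad\text{for every }y\in Y.\tag{3.4}$$

We deduce that there are $z'\in Z$ and $g_i\in P_i$ with $z_i'\ge8g_i$ for all $i$. If not, the affine space
$$\{(z_1,\dots,z_n,\ \hat\Phi+G-\sigma(z)):z\in\mathbb R^{2n}\}$$
is disjoint from the polyhedron $\prod_i(8P_i+C_i)\times[0,\infty)$. Strict separation then gives $y_i\in C_i^*$ and $\gamma\ge0$ for which the left side of Eq. (2.2) is a constant $b$ satisfying
$$b<8\sum_i\min_{g\in P_i}\langle y_i,g\rangle.$$
Since $Z$ is not empty, $b\ge0$. By adding a small multiple of a point of $Y$, we may suppose that $b>0$. Division by $b$ then contradicts (3.4).

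By (3.3),
$$z_i^*+\tfrac18z_i'=(z_i^*+g_i)+\tfrac18(z_i'-8g_i)\in C_i'.$$
Consequently the points
$$z^+_{\rm new}=\frac{8z^*+z'}9,\qquad z^-_{\rm new}=\frac78z^+_{\rm new}+\frac18z'=\frac{7z^*+2z'}9$$
are admissible for the new cones, and $z^*=2z^+_{\rm new}-z^-_{\rm new}$. By (3.2), $\sigma(z')\le\Phi^*+2G$, so both points have value at most $\Phi^*+4G/9$. The new $\hat\Phi$ is at least $\Phi^*$. Thus (3.1) holds with $G/2$ in place of $G$. ∎

If $\Phi$ is strongly convex and has an interior minimiser, Theorem 1 solves the gradient system $\nabla\Phi=0$ from values of the elements. In the next theorem the Jacobian need not be symmetric, and only the residual vector is evaluated.

**THEOREM 2.** *Let $f:X\to\mathbb R^n$ have a root $x^*\in X$. Assume that*

(1) *each $f_i$ is a continuous convex function of $x^{(i)}$, with $|f_i|\le1$;*

(2) *some nonsingular matrix $J$, whose rows are subgradients of the $f_i$ at $x^*$, satisfies $J^{-1}\ge0$ and $\|J^{-1}\|_\infty\le\kappa$, where $\kappa\ge1$ is known.*

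*Then, for $0<\varepsilon\le1$, a point with $\|x-x^*\|_1\le\varepsilon$ can be found from at most $C(w,\delta)\,n^\delta\log(2n\kappa/\varepsilon)$ evaluations of $f$, for every $\delta>0$.*

*Proof.* Convexity gives $J(x-x^*)\le f(x)$ componentwise. Therefore
$$x_j-x_j^*\le\kappa\sum_if_i(x)^+\qquad\text{for every }j.$$
Put
$$\Psi(x)=\sum_i\big(1-x_i+2n\kappa f_i(x)^+\big).$$
Since $|u|=2u^+-u$, we have $\Psi(x)-\Psi(x^*)\ge\|x-x^*\|_1$. The function $\Psi/(4n\kappa)$ has the form (2.1), and one evaluation of $f$ supplies all its elements. Apply Theorem 1 with accuracy $\varepsilon/(4n\kappa)$. ∎

Concave systems are treated by replacing $f(x)$ with $-f(-x)$. The test problems of Type 1 in [5] are concave, and at a nonpositive root their Jacobian is a nonsingular M-matrix. After scaling they are therefore of the kind considered here.

## 4. The Covering Theorem

A *dyadic interval* is a set of indices $i$ with $j2^q<i\le(j+1)2^q$, where $j$ and $q$ are nonnegative integers.

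**THEOREM 3.** *Let $Q_1,\dots,Q_N$ be nonnegative kernels on a nonempty set $\Omega$, with sum at most one. Assume that their sum over each dyadic interval has rank at most $r$. Then, for every $\delta>0$, they have a cover of order at most $C(r,\delta)N^\delta$.*

The plan is to follow a random path down a tree whose leaves are the kernels. Recording how the path was chosen controls the kernel at its end, but takes too much information. Lemma 4 uses low rank to reduce this information to a multiple of its redundancy. Lemma 5 makes that multiple arbitrarily small.

Until the final proof all sets are finite. We use entropy $H$, mutual information $I$, and the total correlation
$$\operatorname{TC}(X_1,\dots,X_M)=\sum_jH(X_j)-H(X_1,\dots,X_M)\ge0.$$
We also use Cramer's rule in the following form. If a basis of maximal volume is chosen from a finite set of vectors, every vector of the set has coefficients of modulus at most one.

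For a probability distribution $\nu$ on $\Omega$, put
$$Q[\nu]=\sum_{a,b}Q(a,b)\nu(a)\nu(b).$$
If $a$ is a random point and $\mathcal F$ is a $\sigma$-field, $Q[\mathcal F]$ denotes this quantity for the conditional law of $a$ given $\mathcal F$.

**LEMMA 1.** *Let $Q>0$ have rank at most $r$. For each $\nu$ there are nonnegative functions $\alpha,\beta$ with $\mathbb E_\nu\alpha\le r$, $\mathbb E_\nu\beta=1$ and*
$$Q(a,b)\le\alpha(a)\beta(b)\,Q[\nu].$$

*Proof.* Put $\beta(b)=\sum_aQ(a,b)\nu(a)/Q[\nu]$. The functions $Q(\cdot,b)/(\beta(b)Q[\nu])$ are nonnegative, have mean one, and span a space of dimension at most $r$. Let $\alpha$ be the sum of a basis of maximal volume chosen from them. ∎

A nonnegative random variable $U$ satisfies $\mathbb E\log^+U\le\log(1+\mathbb EU)$. So if $\mathcal F\subset\mathcal G$ and the choice of $Q$ is determined by $\mathcal F$, Lemma 1 gives

$$\mathbb E\log^+\frac{Q[\mathcal G]}{Q[\mathcal F]}\le\log(2+2r).\tag{4.1}$$

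We next quote a theorem of Alon, Pach, Pinchasi, Radoičić and Sharir [1, Theorem 1.3]. Any two finite multisets in $\mathbb R^m$ have submultisets, each containing at least the fraction $2^{-m-1}$ of its members, between which the inner products are all nonnegative or all negative. By rational approximation, the same holds for finitely supported probability distributions.

**LEMMA 2.** *There is an integer $M=M(r)$ with the following property. Let $Q\ge0$ be a kernel of rank at most $r$ on a finite probability space, and let $X_1,\dots,X_M$ be random variables on that space. Suppose that $Q(a,b)\le t$ whenever $X_j(a)=X_j(b)$ for at least one $j$. Then there is a partition $\mathcal P$, on each class of which $Q\le r^2t$, such that*
$$H(\mathcal P)\le2\operatorname{TC}(X_1,\dots,X_M)+6.$$

*Proof.* We use induction on the size of the support. Write $Q(a,b)=\langle z(a),y(b)\rangle$, and note that $Q(a,a)\le t$. For any random variable $\xi$,

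$$\operatorname{TC}(\,\cdot\mid\xi)\le\operatorname{TC}-\sum_jI(X_j;\xi)+H(\xi).\tag{4.2}$$

*Case 1: two independent points satisfy $Q>t$ with probability at most $1/(256r^2)$.*

Draw independent points $a_0,\dots,a_{8r}$. With probability at least $3/4$, we have $Q\le t$ on all pairs from $a_1,\dots,a_{8r}$.

At most $r$ of the vectors $z(a_j)$ belong to a basis of maximal volume. Each of the rest is a combination of the others whose coefficients have moduli summing to at most $r$. By symmetry, $z(a_0)$ has this property with probability at least $7/8$, and so does $y(a_0)$.

We may therefore fix $a_1,\dots,a_{8r}$ and obtain a set $A$ of probability at least $1/2$ on which $Q\le r^2t$. Take $A$ as one class, and apply the induction hypothesis to its complement. By (4.2), with $\xi$ the indicator of $A$, the resulting entropy is at most
$$1+2(\operatorname{TC}+1)+3=2\operatorname{TC}+6.$$

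*Case 2: that probability exceeds $1/(256r^2)$.*

Apply the quoted theorem in $\mathbb R^{r+1}$ to the vectors $(z(a),1)$ and $(-y(b),t)$. It shows that every rectangle of pairs contains a subrectangle, of relative measure at least $4^{-r-2}$, on which the truth of $Q>t$ is constant. The remainder consists of two rectangles.

Repeat the operation on the remainders. After $j$ rounds, fewer than $2^j$ such homogeneous rectangles cover all but measure $(1-4^{-r-2})^j$. Hence there are $c=c(r)>0$ and sets $A,A'$, each of probability at least $c$, with $Q>t$ on $A\times A'$.

These sets are disjoint, and no level set of any $X_j$ meets both. Let $\xi$ record whether the point is in $A$, in $A'$ or in neither. Every value of $X_j$ excludes a value of $\xi$ of probability at least $c$, so
$$I(X_j;\xi)\ge-\log(1-c)\ge c.$$
With $M=\lceil3/c\rceil$, (4.2) gives $\operatorname{TC}(\cdot\mid\xi)\le\operatorname{TC}-1$. Induction on the three parts gives entropy at most
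$$\log3+2(\operatorname{TC}-1)+6\le2\operatorname{TC}+6.\qquad∎$$

We now construct the random path. Place $N=k^\ell$ positive kernels, with sum at most one, at the leaves of a complete $k$-ary tree. Let $Q_v$ be their sum below the node $v$, and assume that every $Q_v$ has rank at most $r$.

Draw $a$ from a distribution $\pi$. Then draw a leaf from a distribution $\lambda_a$ of full support, which may depend on $a$. Let $v_0,\dots,v_\ell$ be the path from the root to this leaf, and let $\lambda_a(v)$ be the mass below $v$.

Given $a$ and $v=v_{m-1}$, a child $v'$ is chosen with probability $q(v')=\lambda_a(v')/\lambda_a(v)$. Put
$$\bar q(v')=\lceil kq(v')\rceil/k,$$
and call the vector $s_m$ of these $k$ rounded values the *signature* of step $m$. Its entries sum to at most 2, so it has at most $\binom{3k}{k}$ values and $H(s_m)\le3k$.

A *record* is an increasing sequence $W=(W_0,\dots,W_\ell)$ of $\sigma$-fields such that $W_m$ determines $v_m$ and is determined by $(v_m,s_1,\dots,s_m)$. Its *level* at step $m$ is
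$$\Lambda_m(W)=\log\frac{Q_{v_m}[W_m]}{\lambda_a(v_m)}.$$

**LEMMA 3.** *There is a constant $C_0$, depending only on $r$, such that every record satisfies*
$$\mathbb E(\Lambda_m-\Lambda_{m-1}-\log k)^+\le C_0.$$
*If $W_m$ determines $s_m$, then $\mathbb E(\Lambda_m-\Lambda_{m-1})^+\le C_0$.*

*Proof.* Write $v=v_{m-1}$ and $v'=v_m$. The first assertion follows from $Q_{v'}\le Q_v$, (4.1), and $\mathbb E[1/(kq(v'))]\le1$.

For the second, put $\mathcal F=W_{m-1}\vee s_m$ and $\mathcal G=\mathcal F\vee v'\subset W_m$, where $\vee$ denotes the generated $\sigma$-field. The field $\mathcal F$ is determined by $(a,v)$. Thus, given $a$ and $\mathcal F$, the child still has law $q$.

Let $\hat q$ be the law of the child given $\mathcal F$ alone. By Bayes' rule, the law of $a$ given $\mathcal G$ is at most $\bar q(v')/\hat q(v')$ times its law given $\mathcal F$. Therefore
$$2^{\Lambda_m-\Lambda_{m-1}}\le
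\frac{Q_{v'}[W_m]}{Q_{v'}[\mathcal G]}
\left(\frac{\bar q(v')}{\hat q(v')}\right)^2
\frac{Q_{v'}[\mathcal F]}{q(v')Q_v[\mathcal F]}\cdot
\frac{Q_v[\mathcal F]}{Q_v[W_{m-1}]}.$$
The first and last factors are controlled by (4.1). The ratio $\bar q(v')/\hat q(v')$ has mean at most 2. The third factor has mean one, because the kernels of the children sum to $Q_v$. ∎

Let $B=(m_0,m_1]$ be an interval of steps, and let $s_B$ be its sequence of signatures. A record $W'$ is a *$B$-refinement* of $W$ if

- $W'_m=W_m$ for $m\le m_0$;
- $W_m\subset W'_m\subset W_m\vee s_{(m_0,m]}$ for $m\in B$;
- $W'_m=W_m\vee W'_{m_1}$ for $m>m_1$.

Its *cost* is $H(W'_{m_1}\mid W_{m_1})$, and its *loss* is
$$\mathbb E\big(\Lambda_{m_1}(W')-\Lambda_{m_0}(W')\big)^+/\log k.$$
Successive refinements on consecutive intervals form a refinement on their union. Its cost and loss are at most the sums of the separate costs and losses.

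Put $h(B,W)=H(s_B\mid W_{m_1})$. If $p$ divides $|B|$, cut $B$ into consecutive intervals $b$ of length $p$, and define the *redundancy*
$$D_p(B,W)=\sum_bh(b,W)-h(B,W).$$
Subadditivity of entropy gives

$$0\le D_{p'}\le D_p\le3k|B|\qquad\text{when }p\text{ divides }p'\text{ and }p'\text{ divides }|B|.\tag{4.3}$$

For a $B$-refinement $W'$ of $W$, the chain rule gives

$$h(B,W)=h(B,W')+\text{cost}.\tag{4.4}$$

**LEMMA 4.** *For each $J\ge0$ there are constants $F_J$ and $C_J$, depending only on $r$ and $J$, and a constant $A_J$, depending also on $k$, with the following property. If $B$ has length $P=M^Jp$, every record $W$ has a $B$-refinement $W'$ with*
$$\text{cost}\le F_JD_p(B,W)+A_J\log(2P)$$
*and*

$$\mathbb E\big(\Lambda_{m_1}(W')-\Lambda_{m_0}(W)-(1-1/M)^JP\log k\big)^+\le C_JP.\tag{4.5}$$

*Proof.* For $J=0$, take $W'=W$ and use Lemma 3. Assume the result for $J$, with $C_J\ge C_0$. Let $P=M^{J+1}p$, and put $D=D_p(B,W)$ and $\gamma=(1-1/M)^{J+1}$. Cut $B$ into equal intervals $B_1,\dots,B_M$.

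We construct $M$ different refinements $W^j$, each by working through these intervals in order. On $B_j$ we record every signature. On the other intervals we use the induction hypothesis. By Lemma 3,

$$\mathbb E\big(\Lambda_{m_1}(W^j)-\Lambda_{m_0}(W)-\gamma P\log k\big)^+\le C_JP.\tag{4.6}$$

Fix $j$. The record about to be refined on $B_i$ contains $W$, and adds to it only information determined by $W$ and the signatures of $B_1,\dots,B_{i-1}$. Its redundancy on $B_i$ is therefore at most
$$\sum_{b\subset B_i}h(b,W)-H(s_{B_i}\mid W_{m_1},s_{B_1},\dots,s_{B_{i-1}}).$$
These bounds are nonnegative and sum to $D$. Writing $X_j=W^j_{m_1}$, we obtain
$$H(X_j\mid W_{m_1})\le h(B_j,W)+F_JD+MA_J\log(2P).$$
Together the $X_j$ generate $\mathcal G=W_{m_1}\vee s_B$. Hence, by (4.3),

$$\operatorname{TC}(X_1,\dots,X_M\mid W_{m_1})\le(1+MF_J)D+M^2A_J\log(2P).\tag{4.7}$$

We now merge the $X_j$. Put $Q=Q_{v_{m_1}}$. For atoms $g,g'$ of $\mathcal G$ in the same atom of $W_{m_1}$, let $Q(g,g')$ be the mean of $Q$ over the two conditional laws of $a$. This is again a nonnegative kernel of rank at most $r$.

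Apply Lemma 1 to the law given $X_j$, and average its two functions over the atoms of $\mathcal G$. We obtain $\alpha_j,\beta_j$, with means at most $r$ and 1, such that
$$Q(g,g')\le\alpha_j(g)\beta_j(g')Q[X_j]$$
whenever $g$ and $g'$ lie in the same atom of $X_j$. Define the $\mathcal G$-measurable quantities
$$Q_0=Q_{v_{m_0}}[W_{m_0}],\qquad T=\max_j(1+\alpha_j+\beta_j)^2Q[X_j],$$
$$\tau=\big\lceil\log\max(T/Q_0,\,k^{-P})\big\rceil,\qquad t=2^\tau Q_0.$$

Use (4.6), bound the maximum over $j$ of the positive parts by their sum, and note that $\mathbb E[\lambda_a(v_{m_0})/\lambda_a(v_{m_1})]\le k^P$. This gives

$$\mathbb E\Big(\log\frac{t}{\lambda_a(v_{m_1})}-\Lambda_{m_0}(W)-\gamma P\log k\Big)^+\le C'P,\tag{4.8}$$

where $C'$ depends only on $r$ and $J$. Since $\lambda_a(v_{m_1})\le\lambda_a(v_{m_0})$ and $\tau\ge-P\log k$, it follows that $\mathbb E|\tau|\le(C'+\log k)P$. As $\tau$ is an integer,
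$$H(\tau)\le\log(1+\mathbb E|\tau|)+3\le A'\log(2P),$$
where $A'$ depends only on $r$, $J$ and $k$.

Within each atom of $W_{m_1}\vee\tau$ the number $t$ is constant, and the hypothesis of Lemma 2 holds. Let $W'_{m_1}$ be generated by $W_{m_1}$, $\tau$ and the partitions given by that lemma. Leave the earlier fields unchanged. By (4.2), the cost is at most
$$3H(\tau)+2\operatorname{TC}(X_1,\dots,X_M\mid W_{m_1})+6,$$
and $Q[W'_{m_1}]\le r^2t$. Inequalities (4.7) and (4.8) complete the induction. ∎

Fix $0<\eta<1$. Choose $J$ with $(1-1/M)^J\le\eta$. Then choose a power of two $k$ with $\eta\log k\ge\max(C_J,C_0)$. This order of choice is possible because $C_J$ does not depend on $k$.

Say that $S(\Theta,\gamma)$ holds if there are constants $L$ and $A$ with the following property. For every $\mu>0$, every $p$, every interval $B$ of length $P=Lp$ and every record $W$, some $B$-refinement satisfies

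$$\text{cost}+\mu(\text{loss}-\gamma P)\le D_p(B,W)/\Theta+A\log(2P).\tag{4.9}$$

The constants may depend on $r,\eta,\Theta,\gamma$, but not on the kernels, the distributions or $\ell$. By (4.3), $L$ may be replaced by any multiple of itself. Lemma 4 gives $S(\Theta_0,2\eta)$ for some $\Theta_0>0$.

**LEMMA 5.** *$S(\Theta,3\eta)$ holds for arbitrarily large $\Theta$.*

*Proof.* It holds for $\Theta=\Theta_0$. We assume it for some $\Theta_1\ge\Theta_0$ and prove it for $\Theta_1+\eta\Theta_0/8$.

Let $L$ serve for both $S(\Theta_0,2\eta)$ and $S(\Theta_1,3\eta)$, and put
$$\theta_0=\Theta_0/2,\qquad\theta_1=\Theta_1-\eta\Theta_0/4\ge\theta_0.$$
Let $R$ be a large integer and let $|B|=P=L^Rp$. Write $p_j=L^jp$ and $D=D_p(B,W)$. Define
$$V_j(\theta)=\min_U\big\{D_{p_j}(B,U)+\theta\operatorname{cost}(U)\big\},$$
the minimum being over the finitely many $B$-refinements $U$ of $W$. These numbers lie in $[0,D]$ and do not increase with $j$. Hence some $j<R$ satisfies

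$$V_j(\theta_i)-V_{j+1}(\theta_i)\le2D/R,\qquad i=0,1.\tag{4.10}$$

Let $U^i$ attain $V_j(\theta_i)$, and let $c_i$ be its cost. We have $V_j(\theta_0)\ge\theta_0c_0$ and $V_j(\theta_1)\ge V_j(\theta_0)+(\theta_1-\theta_0)c_1$. Thus

$$\theta_0c_0+(\theta_1-\theta_0)c_1\le D.\tag{4.11}$$

Fix $i$, and put $\gamma_0=2\eta$ and $\gamma_1=3\eta$. Starting from $U^i$, apply $S(\Theta_i,\gamma_i)$ successively on the intervals $b$ of length $p_{j+1}$, with multiplier $\mu'=(1-\theta_i/\Theta_i)\mu$. Call the result $W^i$.

Let $D_b$ be the redundancy, at length $p_j$, of the record about to be refined on $b$. Let $c_b$ be the cost paid there, and let $c\le\sum_bc_b$ be the cost of $W^i$ relative to $U^i$.

Further conditioning cannot increase the entropies of the intervals of length $p_j$. Applying Eq. (4.4) on each $b$ and on $B$, we therefore obtain
$$\sum_bD_b\le D_{p_j}(B,U^i)-D_{p_{j+1}}(B,W^i)+c-\sum_bc_b.$$
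Now $W^i$ is a $B$-refinement of $W$ of cost $c_i+c$, so it competes in the definition of $V_{j+1}(\theta_i)$. By (4.10),
$$\sum_bD_b\le\theta_ic+2D/R.$$

Sum (4.9) over $b$, substitute this bound, and divide by $1-\theta_i/\Theta_i$. Since $\Theta_i-\theta_i\ge\eta\Theta_0/4$, we find that $W^i$, as a refinement of $W$, satisfies

$$\text{cost}+\mu(\text{loss}-\gamma_iP)\le c_i+e,\qquad e=\frac{8D}{R\eta\Theta_0}+A'\log(2P).\tag{4.12}$$

Here $A'$ is independent of $p$, $\mu$ and $W$.

We now have three candidates: $W^1$, $W^0$ and $W$ itself. The last has cost zero and, by Lemma 3, loss at most $(1+\eta)P$. Their values of $\text{cost}+\mu(\text{loss}-3\eta P)$ are respectively at most
$$c_1+e,\qquad c_0+e-\mu\eta P,\qquad\mu P.$$
Averaging the last two with weights in the ratio $1:\eta$ shows that one of them is at most $c_0/(1+\eta)+e$. By (4.11), the best candidate therefore has value at most
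$$\min\Big(c_1,\frac{c_0}{1+\eta}\Big)+e\le\frac D{\theta_1+\eta\theta_0}+e=\frac{D}{\Theta_1+\eta\Theta_0/4}+e.$$
For sufficiently large $R$, depending only on $\eta,\Theta_0,\Theta_1$, this proves $S(\Theta_1+\eta\Theta_0/8,3\eta)$. ∎

Take $\Theta\ge3k/\eta$, $\mu=\log k$ and $B=(0,\ell]$. Start from the record that contains only the path, and note that $\Lambda_0\le0$. If $\ell$ is a sufficiently large multiple of $L$, (4.3) and (4.9) give a record with

$$H(W_\ell\mid v_\ell)+\mathbb E\Lambda_\ell^+\le5\eta\log N.\tag{4.13}$$

*Proof of Theorem 3.* We may suppose that $\delta<1$. Put $\eta=\delta/50$.

Append zero kernels, increasing $N$ by at most a constant factor, until $N=k^\ell$ with $\ell$ as required for (4.13). Replace each $Q_i$ by $(Q_i+1/N)/2$. This raises the rank bound by one and at worst halves the diameters. We use $r$ for the new bound, including in the choice of $k$ and $L$. The nodes of the tree correspond to dyadic intervals.

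The rows of $Q_i$ lie in the unit ball of a space of dimension at most $r$ with the supremum norm, and so do its columns. Hence $\Omega$ can be divided into at most $(4N+1)^{2r}$ classes, called *$i$-types*, such that replacing either argument by a point of the same type changes $Q_i$ by at most $1/N$. Let $\Omega'$ be a finite set containing one representative of every combination of types that occurs.

*First, we cover half of any given distribution.* Take any $\pi$ on $\Omega'$ and any distributions $\lambda_a$, and choose a record satisfying (4.13). At each leaf $i$, retain the atoms of $W_\ell$ whose conditional probability is at least $N^{-40\eta}$. There are at most $N^{40\eta}$ of these. To each retained atom attach the set
$$\{a:\alpha(a)\le8r,\ \beta(a)\le8\}$$
given by Lemma 1 for $Q_i$ and the conditional law on that atom.

By Markov's inequality, each of the following events has probability at most $1/8$: the atom is not retained; $\Lambda_\ell>40\eta\log N$; $\alpha(a)>8r$; $\beta(a)>8$. Thus, with probability at least $1/2$ over $(a,i)$, the point $a$ lies in a set $A$ attached to $i$ with

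$$\operatorname{diam}_iA\le K_0\lambda_a(i),\qquad K_0=64rN^{40\eta}.\tag{4.14}$$

*Second, we obtain (2.4) on average.* Fix a distribution $\pi_0$ on $\Omega'$, and begin with $\mathcal N_i=\{\Omega'\}$. Let $e_i(a)>0$ be the $i$th minimum in (2.4), and put $e(a)=\sum_ie_i(a)$. Apply (4.14) with
$$\pi(a)\propto\pi_0(a)e(a),\qquad\lambda_a(i)=e_i(a)/e(a),$$
and add the resulting sets to the families. The new mean of $e$ under $\pi_0$ is at most half the old mean plus $K_0$. After $\log N$ repetitions it is at most $2K_0+1$. Each family then has at most $1+N^{40\eta}\log N$ members.

*Finally, we obtain (2.4) at every point.* By the minimax theorem for finite games, there is a random choice of families of this size such that the expectations $\bar e_i(a)$ of the $e_i(a)$ satisfy
$$\sum_i\bar e_i(a)\le2K_0+1\qquad\text{for all }a\in\Omega'.$$
In each $i$-type choose a point $a'\in\Omega'$ with least $\bar e_i$. One random choice gives $e_i(a')\le2\bar e_i(a')$ with probability at least $1/2$. There are at most $N(4N+1)^{2r}$ pairs consisting of an index and a type. So the union of some $O(r\log N)$ independent choices achieves this inequality for all of them.

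Enlarge each set of the $i$th family to the union of the $i$-types that it meets. Its diameter increases by at most $2/N$. Every $a\in\Omega$ has the same types as its representative, so the left side of (2.4) is now at most $2(2K_0+1)+2$. This bound and the sizes of the families are both $O(N^{50\eta})=O(N^\delta)$. ∎

## 5. Discussion and Conclusions

For convex problems of fixed bandwidth, Broyden's observation about size survives globally, up to the factor $n^{o(1)}$. The degree of nonlinearity does not enter Theorem 1 at all, and the condition number enters Theorem 2 only through a logarithm.

The band was used only to bound the ranks of partial sums and to carry out a sweep. Theorem 1 therefore extends, with sweeps counted in place of evaluations, to $N$ elements whose interaction graph has bounded treewidth. Here two unknowns are adjacent when they occur in a common element.

To see this, recall that a graph of treewidth $w$ has a binary tree decomposition of logarithmic depth and width at most $3w+2$ [4]. The unknowns of each element lie in one bag. Attach the elements to their bags by balanced binary trees, and complete the tree with zero kernels. There are then $N^{O(1)}$ leaves. The unknowns shared between the elements below a node and the other elements lie in one bag, so Theorem 3 applies.

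It is not enough in Theorem 3 that the individual kernels have low rank. Let $\Omega=\{0,\dots,q-1\}^2$, with $q$ prime. To each of the $N=q^2$ nonvertical lines modulo $q$ assign the kernel that equals $(a_1-b_1)^2/q^2$ when both points lie on the line, and zero otherwise. These kernels have rank at most three, and their sum is at most one. If $K\le q/4$, then $K$ sets of diameter less than $(4K)^{-2}$ contain at most half the points of a line. Averaging (2.4) gives $K\ge q/(32K^2)$, so every cover has order at least a constant times $N^{1/6}$. Our argument thus gives no support for carrying conclusions from band systems over to arbitrary sparse patterns.

The results concern information rather than running time. We have not bounded the work of finding a cover, and the constants obtained in Section 4 are far too large for computation. No numerical experiments are offered. If single elements can be computed separately and only their total number matters, the bound of [8], which uses subgradients, is smaller than our $n^{1+o(1)}\log(2/\varepsilon)$. The gain here is in evaluations of the whole vector and in the number of successive batches.

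We do not know whether $n^{o(1)}$ can be replaced by a power of $\log n$, or whether a similar result holds for banded monotone systems without the convexity assumed here.
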